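# The Price of Stochastic Subsampling in Structured Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many entries of a $p\times n$ matrix must be kept to factorize it at rank $k$, when both factors carry arbitrary convex penalties or constraints. This covers dictionary learning, sparse component analysis and non-negative matrix factorization. Under mild size conditions, $O(k(n+p)/\varepsilon)$ random entries preserve, to accuracy $\varepsilon$, the global minimum, the value of every stationary point and the depth of every well of the objective. The matrix is arbitrary, and adding a rank-$k$ term to the sample makes the error relative. The classical argument requires $k(n+p)/\varepsilon^2$ entries. We show that every deterministic summary of the matrix needs this larger size, and that our size is optimal among randomized summaries, up to logarithmic factors. The proof rests on a geometric fact: the stationary points form a set whose Gaussian width has a bound free of both $n$ and $p$.

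## I. Introduction

Structured matrix factorization approximates a data matrix by the product of two thin factors, which are required to be sparse, non-negative or otherwise regular. When both dimensions are large, the products with the data matrix dominate the cost. Mensch, Mairal, Thirion and Varoquaux [1] proposed to work with a random fraction $1/r$ of each column. They proved asymptotic stationarity of their algorithm and measured speed-ups of an order of magnitude.

Their experiments also showed two things that the theory did not explain. The objective values reached were nearly the same for all tested reduction factors $r$, although the problem is not convex. Larger datasets also tolerated larger values of $r$. This raises a question that does not depend on the algorithm: *how much of the factorization problem is lost when only one entry in $r$ is kept?*

The natural scale is the ratio of the number of parameters to the number of kept entries,
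$$\varepsilon\triangleq kr\Big(\frac1n+\frac1p\Big).\tag{1}$$
Subsampling perturbs the normalized objective by an amount of order $\sqrt\varepsilon$. In a strongly convex problem, such a perturbation costs only its square. In a non-convex problem, it can reorder distant local minima, so that one expects to pay it in full [12]. We prove that matrix factorization only pays the square.

*Contribution.* We show that subsampling changes the values of all stationary points by $O(\varepsilon)$ simultaneously (Proposition 1), and that it preserves the topology of the sublevel sets to the same accuracy (Proposition 2). We assume no generative model, incoherence, spectral gap or strong convexity. Both results follow from a bound on the Gaussian width of the stationary set (Proposition 3). We deduce how large $r$ may be when a dictionary is learned from a stream (Proposition 4). Lower bounds show that the rate is optimal and that randomization is needed to achieve it (Propositions 5 and 6).

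*Notations.* We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The letters $C,c$ denote positive absolute constants that may change between lines. The Gaussian width of a set $\mathcal T$ is $w(\mathcal T)=\mathbb E\sup_{M\in\mathcal T}\langle G,M\rangle$, where $G$ has independent standard normal entries.

## II. Prior art: matrix factorization from partial data

### A. Problem statement

Given $X\in\mathbb R^{p\times n}$ and $k\le\min(n,p)$, we seek a dictionary $D\in\mathbb R^{p\times k}$ and a code $A\in\mathbb R^{k\times n}$ that minimize
$$L_X(D,A)\triangleq\tfrac12\|X-DA\|_F^2+g(D)+h(A).\tag{2}$$
The functions $g,h$ are convex and may take the value $+\infty$. The elastic-net and positivity settings of [1], [2] are special cases. We do not require separability, so total-variation and graph penalties are also allowed.

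Minimizing (2) is NP-hard in general [21]. Practical solvers return points of the following kind.

*Definition 1 (Stationary points).* A pair $(D,A)$ with finite objective is $\zeta$-stationary if $L_X$ cannot be lowered by more than $\zeta$ by changing only $D$, or only $A$. We write $\mathcal S_X(\zeta)$ for the set of such pairs.

As $L_X$ is convex in each factor, $\mathcal S_X(0)$ is the usual set of first-order stationary points.

### B. Online and subsampled factorization

Online matrix factorization [2] streams whole columns. The SOMF algorithm [1] draws a new mask at each iteration to speed up the code and dictionary updates. It still reads the unselected rows, in a parallel thread, to maintain its surrogate. Lyu [3] obtained convergence rates for a family of algorithms that includes both methods. These results concern stationarity, and they do not measure what is lost by discarding entries.

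### C. Sparsification and sketching

Achlioptas and McSherry [4] replace $X$ by a sparse random matrix $Y=X+E$ with $\mathbb E[E]=0$. Their spectral approach extends to (2), because
$$L_Y(D,A)-\tfrac12\|E\|_F^2=L_X(D,A)+\langle E,X-DA\rangle.\tag{3}$$
If $\hat M$ and $M^\star$ are optimal products for $Y$ and $X$, the excess objective is at most
$$\langle E,\hat M-M^\star\rangle\le\sqrt{2k}\,\|E\|\,\|\hat M-M^\star\|_F.\tag{4}$$
After normalization, this is of order $\sqrt\varepsilon$. To reach accuracy $\varepsilon$, (4) therefore asks for $k(n+p)/\varepsilon^2$ entries, or for a truncated SVD of rank $k/\varepsilon^2$. We know of no better bound for the general problem.

More is known in special cases. Without constraints, $O(k(n+p)/\varepsilon)$ entries arranged in whole rows and columns suffice [5], [6]. Projection-cost preserving sketches [7] handle a constraint on one factor when the other is free. For non-negative factorization, the sketches of [8] are accurate up to a constant factor.

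In statistics, the oracle inequalities of [9] for structured factorizations have a leading constant larger than one. A leading constant of one is available for convex problems [10], and for stationary points under a curvature condition [11].

## III. Stochastic subsampling of an arbitrary matrix

### A. Sampling rule

Fix a reduction factor $r\ge1$, a *pilot* matrix $Z$, and a scale $s>0$ with $s\ge\|X-Z\|_F$. Set $\sigma=s/\sqrt{np}$. We draw independent Bernoulli variables $b_{ij}$ with means $\pi_{ij}$ and form $Y$, where
$$\pi_{ij}=\min\Big\{1,\ \frac1r\max\Big(1,\frac{(X-Z)_{ij}^2}{\sigma^2}\Big)\Big\},\qquad Y_{ij}=Z_{ij}+\frac{b_{ij}}{\pi_{ij}}(X-Z)_{ij}.\tag{5}$$
This combines the uniform and magnitude-based rules of [4], applied to the residual. On average, at most $2np/r=2k(n+p)/\varepsilon$ entries are kept. Three choices are of interest.

**(a) Uniform masks.** If $|X_{ij}|\le\sigma$, take $Z=0$. Each entry is kept with probability $1/r$, as in [1], and the others are never read.

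**(b) Weighted masks.** For an arbitrary matrix, take $Z=0$ and $s=\|X\|_F$.

**(c) Residual masks.** Take $Z$ of rank $k$, with squared error at most twice the optimal one, and $s=\|X-Z\|_F$. A randomized SVD provides such a pilot [16]. For non-negative $g,h$ we then have $s^2\le4\min L_X$. If $s=0$, we simply set $Y=Z$.

In all three cases, $Y$ is built without knowing $g$ or $h$.

### B. Algorithm and time complexity

Any solver may be run on $Y$. For concreteness, we use alternating minimization.

> **Algorithm 1: Subsampled alternating minimization**
>
> **Input:** $X$, $Z$, $s$, $r$, and a pair $(D_0,A_0)$ with finite objective.
> 1. Draw $Y$ following (5). Set $(D,A)\leftarrow(D_0,A_0)$.
> 2. Compute a minimizer of $L_Y(D,\cdot)$ and a minimizer of $L_Y(\cdot,A)$.
> 3. If one of them lowers $L_Y$ by more than $\varepsilon s^2$, adopt it and return to step 2.
>
> **Output:** $(D,A)\in\mathcal S_Y(\varepsilon s^2)$.

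Step 2 accesses the data only through $D^\top Y$ and $YA^\top$. For $\varepsilon\le1$, these products cost $O(knp/r)$ operations on average in all three cases, against $O(knp)$ for $X$. The convex subproblems keep their size. Given the pilot, drawing $Y$ costs no more than one iteration on the full matrix.

## IV. Analysis

We first state the principal result and its extension to the whole landscape. We then give the geometric property behind both. Proofs are in Appendix A.

### A. Accuracy of subsampling

**(A)** *The functions $g,h$ are proper, closed, convex and non-negative. They are infinite outside the centered Frobenius balls of radii $R_D>0$ and $R_A>0$, respectively.*

**(B)** *The failure probability $\delta\in(0,\frac12)$ satisfies $r\log\frac{n+p}{\delta}\le n+p$.*

Assumption (B) only asks for logarithmically many entries per row or column, whichever is longer. The radii enter through
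$$\Lambda\triangleq\|X\|_F+R_DR_A,\qquad \ell\triangleq1+\sqrt{\frac{\log\big((2+\Lambda/s)/\delta\big)}{\log(1+r)}}.$$
Thus $\ell=O(1)$ whenever $\Lambda/s$ and $1/\delta$ are polynomial in $1+r$.

The radii are harmless in the usual settings. In [1], take $|X_{ij}|\le p^{-1/2}$, uniform masks and a code penalty of weight $\lambda>0$. Atoms then have norm at most $2$, and the optimal code of any column of $X$ or $Y$ has norm at most $1+r^2/\lambda$. In non-negative factorization, normalizing the atoms shows that $R_D=\sqrt k$ and $R_A=\|X\|_F$ leave the minimum unchanged.

We write $\tilde L_Y\triangleq L_Y-\frac12\|Y-X\|_F^2$, which differs from $L_Y$ by a constant.

**Proposition 1 (Accuracy of subsampling).** *Assume (A) and (B), and fix a pair $(D_0,A_0)$ with finite objective $L_0=L_X(D_0,A_0)$. With probability at least $1-\delta$, the following hold.*

*(i) We have $\mathcal S_Y(\varepsilon s^2)\subset\mathcal S_X(C\varepsilon s^2)$ and $\mathcal S_X(\varepsilon s^2)\subset\mathcal S_Y(C\varepsilon s^2)$.*

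*(ii) At $(D_0,A_0)$ and at every point of $\mathcal S_X(\varepsilon s^2)\cup\mathcal S_Y(\varepsilon s^2)$,*
$$|\tilde L_Y-L_X|\le C\ell\varepsilon\,(s^2+L_X).$$

*(iii) If $\ell\varepsilon\le c$, every pair $(\hat D,\hat A)$ that minimizes $L_Y$ to within $\varepsilon s^2$ satisfies*
$$L_X(\hat D,\hat A)\le\min L_X+C\ell\varepsilon\,(s^2+\min L_X).$$

With residual masks, (iii) becomes
$$L_X(\hat D,\hat A)\le(1+C\ell\varepsilon)\min L_X .$$
For the purpose of solving (2), any matrix can thus be replaced by a matrix of rank $k$ plus a matrix with $O(k(n+p)/\varepsilon)$ non-zero entries.

Statement (i) is elementary. The substance is (ii), which holds uniformly over a set that may contain a continuum of distant points. It shows that the outputs of any number of runs of a local solver can be ranked from the subsample alone, to accuracy $O(\ell\varepsilon)$.

For $\ell\varepsilon\le c$, it also shows that Algorithm 1 ends with $L_X\le L_0+C\ell\varepsilon(s^2+L_0)$, after at most $2L_0/(\varepsilon s^2)+C\ell$ iterations. The same stopping rule on the full matrix gives the bound $1+L_0/(\varepsilon s^2)$, with matrix products that are $r$ times more expensive.

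### B. Preservation of the landscape

A local solver also depends on the barriers between stationary points. We compare them with a notion from persistent homology [17]. Let $\Theta=\operatorname{dom}g\times\operatorname{dom}h$.

*Definition 2 (Interleaving).* Two positive functions $F,F'$ on $\Theta$ are $\eta$-interleaved if there are continuous maps $\Phi,\Phi':\Theta\to\Theta$ such that:

- $F'\circ\Phi\le e^\eta F$ and $F\circ\Phi'\le e^\eta F'$;
- for all $a$, the map $\Phi'\circ\Phi:\{F\le a\}\to\{F\le e^{2\eta}a\}$ is homotopic to the inclusion, and likewise for $\Phi\circ\Phi'$ and $F'$.

**Proposition 2 (Preservation of the landscape).** *Assume (A), (B) and $\ell\varepsilon\le c$. With probability at least $1-\delta$, the functions $F=s^2+L_X$ and $F'=s^2+\tilde L_Y$ are positive and $\eta$-interleaved, with $\eta=C\ell\varepsilon$.*

Suppose that two points of $\{F\le a\}$ cannot be joined by a path in $\{F\le b\}$, where $b\ge e^{2\eta}a$. Their images then lie in $\{F'\le e^\eta a\}$ and cannot be joined in $\{F'\le e^{-\eta}b\}$. The same holds with $F$ and $F'$ exchanged. Subsampling therefore neither destroys nor creates a well of relative depth larger than $O(\ell\varepsilon)$. The usual stability bound, which compares the two functions in sup norm, would only give order $\sqrt\varepsilon$.

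### C. Stationary sets are thin

Both propositions come from the following deterministic result.

**Proposition 3 (Width of the stationary set).** *Assume (A), and let $\zeta\ge0$ and $t>0$. If the set*
$$\mathcal M(\zeta,t)=\{DA:\ (D,A)\in\mathcal S_X(\zeta),\ \|X-DA\|_F\le t\}$$
*is not empty, it lies within Frobenius distance $16\sqrt\zeta$ of one of its subsets $\mathcal N$ that satisfies*
$$w(\mathcal N)\le C\,k\,t\,\sqrt{\log(2+\Lambda/t)}.$$

For comparison, the rank-$k$ matrices of norm at most $t$ have width of order $t\sqrt{k(n+p)}$. The noise $E$ can correlate strongly with some rank-$k$ matrix, but it cannot correlate strongly with a stationary one.

The reason is that an optimal code depends on $D=US$ only through $U^\top X$ and the $k\times k$ matrix $S$. This observation underlies the dimension-free bounds of Maurer and Pontil [13]. At a stationary point it applies to both factors at once, which removes both dimensions. Related ideas appear in the enumeration over singular subspaces of [14], and in the Gaussian-width theory of mean-field equations [15].

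### D. Learning a dictionary from a stream

Let the columns of $X$ be i.i.d. copies of a vector $x$ with $|x_j|\le p^{-1/2}$. Let $g$ be the indicator of a compact convex set $\mathcal C$, and let $h(A)=\sum_i\Omega(\alpha^{(i)})$. Here $\Omega\ge0$ is closed and convex, vanishes at $0$, and is infinite outside the ball of radius $R/R_D$. As in [1], [2], define
$$f(D,x)=\min_\alpha\tfrac12\|x-D\alpha\|^2+\Omega(\alpha),\qquad\bar f(D)=\mathbb E f(D,x).$$

**Proposition 4 (Expected risk).** *Use uniform masks with $s=\sqrt n$, and assume (B). With probability at least $1-2\delta$, every minimizer $(\hat D,\hat A)$ of $L_Y$ satisfies*
$$\bar f(\hat D)-\min_{\mathcal C}\bar f\le C\ell\,kr\Big(\frac1n+\frac1p\Big)+Ck\sqrt{\frac{\log((2+R)/\delta)}n}.$$

The second term is present without subsampling. Up to the factor $\ell$, it dominates as long as $r\le\min(\sqrt n,\,p/\sqrt n)$. For $p\ge n$, the admissible reduction thus grows like $\sqrt n$, in line with the trend observed in [1].

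For fixed $R$ and $\delta$, a small excess risk $\varepsilon$ is reached with $n=O(k^2/\varepsilon^2)$ columns. When $p\ge n$, only $O(pk/\varepsilon)$ of their entries are read.

## V. Optimality

### A. Subsampling is an optimal summary, and randomness is necessary

A *summary* encodes $X$ in a fixed number of bits without knowing $g,h$. A decoder receives these bits together with $g,h$, and returns a pair $(D,A)$. The summary is *$\varepsilon$-accurate* if, for every $X$ and every $g,h$ satisfying (A),
$$L_X(D,A)\le\min L_X+\varepsilon\,(\|X\|_F^2+\min L_X).$$
A randomized summary may share random bits with the decoder, and must succeed with probability $0.9$ on each instance. In this section, $\varepsilon$ is a target accuracy.

**Proposition 5 (Size of summaries).** *Let $\varepsilon\le c$.*

*(i) If $k/\varepsilon\le\min(n,p)$, every randomized $\varepsilon$-accurate summary has at least $ck(n+p)/\varepsilon$ bits.*

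*(ii) If $k\ge2$ and $k/\varepsilon^2\le\min(n,p)$, every deterministic $\varepsilon$-accurate summary has at least $ck(n+p)/\varepsilon^2$ bits.*

The proof only uses problems with $R_DR_A\le\sqrt k\|X\|_F$. On this class, and up to logarithmic factors, weighted masks attain (i) under (B), while the truncated SVD attains (ii). A similar gap separates "for each" from "for all" sketches of graph cuts [19]. There a query asks for one value, whereas here it asks for the solution of a non-convex problem.

### B. Classical dictionary learning

The rate cannot be improved for the most common instance either. Let the atoms lie in the unit Euclidean ball, let $\Omega=\lambda\|\cdot\|_1$ with $0\le\lambda\le\frac14$, and let all data entries be bounded by $p^{-1/2}$.

**Proposition 6 (Number of entries read).** *Let $\varepsilon\le c$, and consider adaptive algorithms that succeed with probability $0.9$ on every input.*

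*(i) If $\varepsilon\ge k(\frac1n+\frac1p)$, finding $(D,A)$ with $L_X(D,A)\le\min L_X+\varepsilon n$ requires reading $cpk/\varepsilon$ entries.*

*(ii) If $p\ge4k$, finding $D$ with $\bar f(D)\le\min\bar f+\varepsilon$ requires $ck/\varepsilon^2$ columns.*

Part (i) matches Proposition 1, up to the factor $\ell$, when $n=O(p)$. Analogues for $\lambda=0$ are proved in [6] for (i) and in [20] for (ii), and we adapt the construction of the latter.

By (ii), a method that reads whole columns needs order $pk/\varepsilon^2$ entries in the worst case. By Proposition 4, subsampling saves a factor of order $1/\varepsilon$ over every such method when $p$ is large, up to logarithmic factors in $R$.

## VI. Conclusion

Keeping one entry in $r$ changes a structured factorization problem by an amount of order $kr(1/n+1/p)$, which is the square of what a perturbation bound predicts. This applies to the optimum, to all stationary values and to the barriers between them, and the rate is optimal.

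Our results concern the problem defined by a single mask. They do not give a rate for the iterates of SOMF, which redraws its masks. Nor do they assert that a solver ends in corresponding wells on $X$ and on $Y$. Losses other than the squared error remain open, since the optimal code then depends on more than $U^\top X$ and $S$.

## Appendix A: Proofs of the upper bounds

We first prove three lemmas. We then establish Proposition 3 and deduce the other results. We often use that $|\langle E,M\rangle|\le\sqrt{\operatorname{rank}M}\,\|E\|\,\|M\|_F$.

### A. Basic properties of stationary points

**Lemma 1 (Quadratic growth).** *If $(D,A)\in\mathcal S_X(\zeta)$, then for all $A'$,*
$$L_X(D,A')-L_X(D,A)\ge\tfrac14\|D(A'-A)\|_F^2-2\zeta,$$
*and symmetrically for $D$. Moreover, $\mathcal S_X(\zeta)\subset\mathcal S_{X+E}(2\zeta+k\|E\|^2)$ for every matrix $E$.*

*Proof.* Let $y=\|D(A'-A)\|_F$. By convexity of $h$ and the parallelogram identity,
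$$L_X(D,A)-\zeta\le L_X\big(D,\tfrac{A+A'}2\big)\le\tfrac12L_X(D,A)+\tfrac12L_X(D,A')-\tfrac18y^2 .$$
This is the first claim. With (3), it gives
$$L_{X+E}(D,A')-L_{X+E}(D,A)\ge\tfrac14y^2-2\zeta-\sqrt k\|E\|y\ge-2\zeta-k\|E\|^2 .$$
The argument for $D$ is identical. ∎

For each pair in $\Theta$, we fix factorizations $D=US$ and $A=TV^\top$. The matrices $U\in\mathbb R^{p\times k}$ and $V\in\mathbb R^{n\times k}$ have orthonormal columns, and $S,T$ are $k\times k$ and possibly singular.

**Lemma 2 (Rigidity).** *Let $(D,A),(D',A')\in\mathcal S_X(\zeta)$, and set $\tau=\max(\|S-S'\|/R_D,\ \|T-T'\|/R_A)$. Then*
$$\|DA-D'A'\|_F\le4\|(U-U')^\top X\|_F+4\|X(V-V')\|_F+6\Lambda\sqrt\tau+8\sqrt\zeta .$$

*Proof.* Let $W=U^\top X$, $W'=U'^\top X$ and $y=\|D(A-A')\|_F=\|S(A-A')\|_F$. As a function of $B$, $L_X(D,B)$ equals $\frac12\|W-SB\|_F^2+h(B)$ plus a constant. Lemma 1 for the first pair and Definition 1 for the second give
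$$\tfrac12\|W-SA'\|_F^2+h(A')-\tfrac12\|W-SA\|_F^2-h(A)\ge\tfrac14y^2-2\zeta,$$
$$\tfrac12\|W'-S'A\|_F^2+h(A)-\tfrac12\|W'-S'A'\|_F^2-h(A')\ge-\zeta .$$
We replace $S'$ by $S$ in the second line. For $B\in\{A,A'\}$ we have $\|(S-S')B\|_F\le\tau\Lambda$, and both $W'-SB$ and $W'-S'B$ have Frobenius norm at most $\Lambda$. Each of the two quadratic terms thus changes by at most $\tau\Lambda^2$.

When we add the two lines, the penalties and the terms quadratic in $A,A'$ cancel. What remains is
$$\tfrac14y^2\le\langle W-W',S(A-A')\rangle+3\zeta+2\tau\Lambda^2 .$$
The inner product is at most $\|W-W'\|_F\,y$. Hence
$$y\le4\|W-W'\|_F+4\sqrt\zeta+3\Lambda\sqrt\tau .$$
The transposed argument, with the two pairs exchanged, gives
$$\|(D-D')A'\|_F\le4\|X(V-V')\|_F+4\sqrt\zeta+3\Lambda\sqrt\tau .$$
We conclude with $DA-D'A'=D(A-A')+(D-D')A'$. ∎

**Lemma 3 (Width comparison).** *Let $\mathcal N$ be a subset of a Euclidean space, of diameter at most $2t$. Let $a$ map $\mathcal N$ to a Euclidean space, and let $\theta$ map $\mathcal N$ to the unit ball of a normed space of dimension $d$. If*
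$$\|M-M'\|\le\|a(M)-a(M')\|+K\|\theta(M)-\theta(M')\|^{1/2}\quad\text{for all }M,M'\in\mathcal N,$$
*then $w(\mathcal N)\le Cw(a(\mathcal N))+Ct\sqrt{d\log(2+K/t)}$.*

*Proof.* We may assume that $\mathcal N$ is finite. Its distance is at most $\rho_1+\rho_2$, for the pseudometrics
$$\rho_1=\|a(M)-a(M')\|,\qquad\rho_2=\min\big(2t,\ K\|\theta(M)-\theta(M')\|^{1/2}\big).$$
We use three standard properties of Talagrand's functional $\gamma_2$ [22, Ch. 2].

- For a Euclidean distance, it is equivalent to the Gaussian width, up to absolute constants. This is the majorizing measure theorem.
- It satisfies $\gamma_2(\rho_1+\rho_2)\le C\gamma_2(\rho_1)+C\gamma_2(\rho_2)$, as one sees by intersecting admissible partitions.
- It is at most a constant times Dudley's entropy integral.

By a volume argument, $\mathcal N$ is covered by $(1+2K^2/u^2)^d$ balls of $\rho_2$-radius $u$. Therefore
$$w(\mathcal N)\le Cw(a(\mathcal N))+C\int_0^{2t}\sqrt{d\log(1+2K^2/u^2)}\,du ,$$
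and the integral is at most $Ct\sqrt{d\log(2+K/t)}$. ∎

### B. Width of the stationary set: proof of Proposition 3

For each element of $\mathcal M(\zeta,t)$, fix one pair in $\mathcal S_X(\zeta)$ that produces it. Let $\mathcal N$ be a maximal $16\sqrt\zeta$-separated subset, or the whole set if $\zeta=0$. Every element lies within $16\sqrt\zeta$ of $\mathcal N$.

For distinct $M,M'\in\mathcal N$, the last term of Lemma 2 is at most $\frac12\|M-M'\|_F$. Thus
$$\|M-M'\|_F\le8\|(U-U')^\top X\|_F+8\|X(V-V')\|_F+12\Lambda\sqrt\tau.\tag{6}$$

Write $X=P\Sigma Q^\top+X_\perp$, where the first term is a rank-$k$ truncated SVD. Some matrix of rank at most $k$ lies within $t$ of $X$, so $\|X_\perp\|_F\le t$. Define
$$a(M)=12\,(U^\top X_\perp,\ X_\perp V),\qquad\theta(M)=(U^\top P,\ Q^\top V,\ S/R_D,\ T/R_A).$$
We measure $a$ in Frobenius norm, and $\theta$ by the largest of its four operator norms. Then $\theta$ lies in a unit ball of dimension $4k^2$, and $\tau\le\|\theta-\theta'\|\le2$. Moreover,
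$$\|(U-U')^\top P\Sigma Q^\top\|_F\le\Lambda\|\theta-\theta'\|\le2\Lambda\|\theta-\theta'\|^{1/2},$$
and similarly for $V$. By (6), Lemma 3 applies with $K=C\Lambda$.

It remains to bound $w(a(\mathcal N))$. Since $\|U\|_F=\sqrt k$,
$$\mathbb E\sup_U\langle G,U^\top X_\perp\rangle\le\sqrt k\;\mathbb E\|X_\perp G^\top\|_F\le k\|X_\perp\|_F\le kt .$$
The same holds for $V$. Hence $w(a(\mathcal N))\le24kt$. ∎

### C. Accuracy of subsampling: proof of Proposition 1

Let $E=Y-X$. We use two known inequalities for a $p\times n$ matrix with independent centered entries.

- If the entries have variance at most $v^2$ and are bounded by $b$, then with probability at least $1-\delta/2$,
$$\|E\|\le Cv\sqrt{n+p}+Cb\sqrt{\log((n+p)/\delta)}.\tag{7}$$
This is [24, Cor. 3.12 and Rem. 3.13], applied to the symmetric dilation of $E$.
- If the entries have sub-Gaussian norm at most $\beta$, then for a fixed bounded set $\mathcal T$ and $u\ge1$, with probability at least $1-2e^{-u^2}$,
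$$\sup_{M\in\mathcal T}|\langle E,M\rangle|\le C\beta\Big(w(\mathcal T)+u\sup_{M\in\mathcal T}\|M\|_F\Big).\tag{8}$$
This is Talagrand's comparison inequality [22], [23, Sec. 8.6].

*1) Size of the noise.* If $\pi_{ij}=1$, then $E_{ij}=0$. Otherwise, (5) gives $(X-Z)_{ij}^2/\pi_{ij}\le r\sigma^2$ and $\pi_{ij}\ge1/r$. We may thus take $v^2=r\sigma^2$ and $b=r\sigma$.

A Bernoulli variable of mean $\pi$ has sub-Gaussian norm $(\log(1+1/\pi))^{-1/2}$, and centering costs a constant factor. Since $\pi\log(1+1/\pi)$ is increasing, we may take
$$\beta=Cr\sigma/\sqrt{\log(1+r)} .$$

By (7) and (B), with probability at least $1-\delta/2$,
$$k\|E\|^2\le C_0\,kr\sigma^2(n+p)=C_0\,\varepsilon s^2\tag{9}$$
for an absolute constant $C_0$. Set $\zeta=(2+C_0)\varepsilon s^2$, which is deterministic. Lemma 1 now proves (i). More generally, it gives
$$\mathcal S_{X+\nu E}(\varepsilon s^2)\subset\mathcal S_X(\zeta)\quad\text{for all }\nu\in[0,1].\tag{10}$$

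*2) Noise on the thin subsets.* Let $t_j=2^js$ for $0\le j\le J=\lceil\log_2(1+\Lambda/s)\rceil$. For each non-empty $\mathcal M(\zeta,t_j)$, let $\mathcal N_j$ be given by Proposition 3. These sets do not depend on the mask.

Apply (8) to each set $X-\mathcal N_j$ and to the singleton $\{X-D_0A_0\}$, with $u^2=\log(4(J+2)/\delta)$. With probability at least $1-\delta/2$, for all $j$,
$$\sup_{M\in\mathcal N_j}|\langle E,X-M\rangle|\le C\ell\,kr\sigma\,t_j\le C\ell\varepsilon\,s\,t_j .$$
The last step uses $kr\sigma=krs/\sqrt{np}\le\varepsilon s/2$. The same bound holds for $D_0A_0$, with $\|X-D_0A_0\|_F$ in place of $t_j$.

*3) Extension to all stationary points.* Let $(D,A)\in\mathcal S_X(\zeta)$ and $M=DA$. As $\|X-M\|_F\le\Lambda$, there is a smallest $j\le J$ with $\|X-M\|_F\le t_j$. It satisfies $t_j\le s+2\|X-M\|_F$.

Pick $M'\in\mathcal N_j$ within $16\sqrt\zeta$ of $M$. The difference has rank at most $2k$, so (9) gives
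$$|\langle E,M-M'\rangle|\le16\sqrt{2k\zeta}\,\|E\|\le C\varepsilon s^2 .$$
Finally, $s\|X-M\|_F\le\frac12s^2+L_X(D,A)$ because $g,h\ge0$. We obtain
$$|\langle E,X-DA\rangle|\le C\ell\varepsilon\,\big(s^2+L_X(D,A)\big)\quad\text{on }\mathcal S_X(\zeta)\cup\{(D_0,A_0)\}.\tag{11}$$
With (3) and (10), this proves (ii).

*4) Global minimum.* The pair $(\hat D,\hat A)$ belongs to $\mathcal S_Y(\varepsilon s^2)$. A minimizer of $L_X$ exists by (A) and belongs to $\mathcal S_X(0)$. Applying (ii) to both gives
$$(1-C\ell\varepsilon)L_X(\hat D,\hat A)\le(1+C\ell\varepsilon)\min L_X+C\ell\varepsilon s^2,$$
and (iii) follows. ∎

### D. Preservation of the landscape: proof of Proposition 2

We work on the event where (9)–(11) hold. As in [18], we interpolate linearly between the two functions. For $z=(D,A)$ and $\nu\in[0,1]$, let
$$e(z)=\langle E,X-DA\rangle,\qquad F_\nu=s^2+L_X+\nu e .$$
By (3), $F_\nu$ equals $L_{X+\nu E}$ plus a constant, and $F_0=F$, $F_1=F'$.

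By (10), (11) and $\ell\varepsilon\le c$, we have
$$F_\nu\ge\tfrac12F_0\quad\text{and}\quad|e|\le C\ell\varepsilon F_\nu\qquad\text{on }\mathcal S_{X+\nu E}(\varepsilon s^2).\tag{12}$$
This applies to the minimizers of $F_\nu$, so $F_\nu\ge s^2/2$ everywhere.

*1) A continuous descent map.* Given $z=(D,A)$, define
$$A^+=\operatorname*{argmin}_B\ F_\nu(D,B)+\frac{\varepsilon s^2}{8R_A^2}\|B-A\|_F^2,\qquad D^+=\operatorname*{argmin}_B\ F_\nu(B,A^+)+\frac{\varepsilon s^2}{8R_D^2}\|B-D\|_F^2 .$$
Set $z_1=(D,A^+)$ and $\Phi_\nu(z)=z_2=(D^+,A^+)$. Both problems are strongly convex on bounded domains, so $z_1$ and $z_2$ depend continuously on $z$. The proximal terms never exceed $\varepsilon s^2/2$. By strong convexity, a half-step that moves the product $DA$ by $y$ in Frobenius norm lowers $F_\nu$ by at least $y^2/2$.

*2) Comparison of neighboring functions.* Let $\nu,\nu'\in[0,1]$ with $|\nu-\nu'|=1/N$, where the integer $N$ is large. We claim that, with $\eta=C\ell\varepsilon$,
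$$F_{\nu'}(\Phi_\nu(z))\le e^{\eta/N}F_\nu(z)\quad\text{for all }z\in\Theta.\tag{13}$$

Suppose first that $F_\nu(z)-F_\nu(z_2)>\varepsilon s^2/2$. Since $|F_{\nu'}-F_\nu|\le\|E\|_F\Lambda/N$ on $\Theta$, we get $F_{\nu'}(z_2)\le F_\nu(z)$ for $N$ large, uniformly in $z$ and $\nu$.

Suppose now that the decrease is at most $\varepsilon s^2/2$. Then $z_1$ is optimal in $A$ to within $\varepsilon s^2/2$. It is optimal in $D$ to within $\varepsilon s^2$, because for all $B$,
$$F_\nu(z_1)\le F_\nu(z_2)+\varepsilon s^2/2\le F_\nu(B,A^+)+\varepsilon s^2 .$$
So (12) applies at $z_1$. The second half-step moves the product by a matrix of rank at most $k$ and Frobenius norm at most $\sqrt\varepsilon\,s$. Hence $|e(z_2)-e(z_1)|\le C\varepsilon s^2$ by (9). Using $F_\nu(z)\ge F_\nu(z_1)\ge s^2/2$, we find $|e(z_2)|\le\eta F_\nu(z)$. Therefore $F_{\nu'}(z_2)\le(1+\eta/N)F_\nu(z)$, which proves (13).

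*3) Homotopies.* Join $z$ to $\Phi_{\nu'}(\Phi_\nu(z))$ by the broken line through the four half-steps. This path depends continuously on $z$. The first two half-steps do not increase $F_\nu$. Each of the last two increases it by at most
$$\max_{y\ge0}\Big(-\frac{y^2}2+\frac{\sqrt k\|E\|y}N\Big)=\frac{k\|E\|^2}{2N^2}.$$
For $N$ large, all vertices thus satisfy $F_\nu\le e^{2\eta/N}F_\nu(z)$. Only one factor varies on each segment, so $F_\nu$ is convex there, and the bound holds along the whole path. With (13) and the symmetric statements, $F_\nu$ and $F_{\nu'}$ are $(\eta/N)$-interleaved.

*4) Composition.* Suppose that $(\Phi,\Phi')$ is an $\eta_1$-interleaving of $H,H'$, and that $(\Psi,\Psi')$ is an $\eta_2$-interleaving of $H',H''$. On $\{H\le a\}$, the maps $\Psi'\Psi\Phi$ and $\Phi$ are homotopic within $\{H'\le e^{\eta_1+2\eta_2}a\}$. Applying $\Phi'$ shows that $\Phi'\Psi'\Psi\Phi$ is homotopic to $\Phi'\Phi$, and hence to the inclusion, within $\{H\le e^{2\eta_1+2\eta_2}a\}$. The other direction is symmetric, so the parameters add.

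Chaining the functions $F_{i/N}$ for $0\le i\le N$ concludes the proof. ∎

### E. Expected risk: proof of Proposition 4

As $0\le f\le\frac12$, we may assume $\ell\varepsilon\le c$. The empirical risk is $\bar f_n(D)=\frac1n\min_AL_X(D,A)$. Since $s^2=n$ and $\min L_X\le n/2$, Proposition 1(iii), applied conditionally on $X$, gives
$$\bar f_n(\hat D)\le\min\bar f_n+C\ell\varepsilon .$$

It remains to bound $\sup_{\mathcal C}|\bar f_n-\bar f|$. We have $f(D,x)=\frac12\|x\|^2-\varphi_S(U^\top x)$, where
$$\varphi_S(y)=\max_\alpha\ \langle y,S\alpha\rangle-\tfrac12\|S\alpha\|^2-\Omega(\alpha).$$
This maximum is non-negative, so a maximizer has $\|S\alpha\|\le2\|y\|$. On the unit ball, $\varphi_S$ is therefore $2$-Lipschitz. It also satisfies $|\varphi_S-\varphi_{S'}|\le(1+R)^2\|S-S'\|/R_D$ there.

Lemma 3 applies to the set of vectors $(f(D,x^{(i)}))_{i\le n}$, with $a=2U^\top X$, $\theta=S/R_D$, $t=\sqrt n$ and $K=2\sqrt n(1+R)^2$. As in the proof of Proposition 3, this set has width at most $Ck\sqrt{n\log(2+R)}$. Symmetrization and the bounded-differences inequality then give, with probability at least $1-\delta$,
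$$\sup_{\mathcal C}|\bar f_n-\bar f|\le Ck\sqrt{\log((2+R)/\delta)/n}.$$
The result follows. ∎

## Appendix B: Proofs of the lower bounds

### A. Size of summaries: proof of Proposition 5

By transposition, assume $p\ge n$. We use matrices with $m\le n$ non-zero columns and leave the padding by zeros implicit. All instances have $\min L_X\le\frac12\|X\|_F^2$, so the allowed excess is at most $\frac32\varepsilon\|X\|_F^2$.

*1) Randomized summaries.* Let $m=k\lfloor1/(100\varepsilon)\rfloor$, and draw $X$ uniformly from $\{\pm1\}^{p\times m}$. Split it into blocks $X_j$ of $k$ columns. For block $j$, let $g$ be the indicator of $[-1,1]^{p\times k}$. Let $h$ be the indicator of the single matrix that equals the identity on this block and zero elsewhere.

The excess objective is then $\frac12\|X_j-D\|_F^2$. On success, $\|X_j-D\|_F^2\le3\varepsilon pm\le0.03\,pk$, so the signs of $D$ are wrong on at most $3\%$ of the block. Running the decoder on every block recovers $X$ with an expected error rate of at most $0.13$. By Fano's inequality, the summary has at least $(1-H_2(0.13))\,pm$ bits, where $H_2$ is the binary entropy.

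*2) Deterministic summaries.* Let $m=\lfloor c_1k/\varepsilon^2\rfloor$ for a small constant $c_1$. We have $k\le m\le n$ when $\varepsilon$ is small enough. Let $\rho=\sqrt{pm}$, and let $J$ be the $p\times m$ matrix of ones.

By the Gilbert–Varshamov bound, there are $2^{cpm}$ sign matrices that pairwise differ in at least a quarter of their entries. After discarding at most half of them, and changing all signs if needed, we may assume that their entries have non-negative sums. If the summary is too short, two of them, $B$ and $B'$, yield matrices $X=J+B$ and $X'=J+B'$ with the same summary. We build a problem on which no answer suits both.

The matrix $X-X'$ has rank at most $m$ and Frobenius norm at least $\rho$. Let $P$ be its best approximation of rank $k-1$, rescaled to Frobenius norm $\rho$. Then $\langle X-X',P\rangle\ge\rho^2\sqrt{(k-1)/m}$. Let $M=\frac18(J\pm\frac14P)$, which has rank at most $k$. For a suitable sign, and after exchanging $X$ and $X'$ if needed,
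$$\Delta\triangleq\tfrac12\langle X-X',M\rangle\ge\tfrac1{64}\rho^2\sqrt{(k-1)/m}.$$

The midpoint $\bar X=(X+X')/2$ satisfies $\langle\bar X,J\rangle\ge\rho^2$ and $\|\bar X\|_F\le2\rho$. Hence
$$a\triangleq\langle\bar X,M\rangle\ge\frac{\rho^2}{16},\qquad b\triangleq\|M\|_F^2\le\frac{25\rho^2}{1024},$$
so that $a\ge\frac32b$.

Write $M=D_1A_1$, where $D_1$ has orthonormal columns, and set $2\mu=a-b/2>0$. Define $g(uD_1)=\mu u$ and $h(vA_1)=\mu v$ for $u,v\in[0,1]$, with both functions infinite elsewhere. Let $\psi_X=L_X-L_X(0,0)$, which is affine in $X$. With $y=\sqrt{uv}$,
$$\psi_{\bar X}(uD_1,vA_1)\ge2\mu y-ay^2+\tfrac b2y^4=y(1-y)\big[a-\tfrac b2(1+y+y^2)\big]\ge0,$$
with equality at $u=v=1$.

It follows that $\psi_X+\psi_{X'}\ge0$ everywhere. On the other hand, $\min\psi_X\le\psi_X(D_1,A_1)=-\Delta$ and $\min\psi_{X'}\le0$. The decoder returns the same pair for $X$ and $X'$, and its two excesses sum to at least $\Delta$. Accuracy allows a sum of at most $12\varepsilon\rho^2$, which is smaller than $\Delta$ when $c_1$ is small. ∎

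### B. Number of entries read: proof of Proposition 6

We use a standard form of Assouad's lemma.

**Lemma 4 (Biased coins).** *Let $\xi$ be uniform in $\{\pm1\}^d$, and let $0<\gamma\le\frac12$. An algorithm observes at most $d/(6\gamma^2)$ tosses. Each is a fresh sign with mean $\gamma\xi_i$, where the index $i$ is known and is chosen from the past observations and independent randomness. Then any estimate of $\xi$ has an expected error rate of at least $\frac14$.*

*Proof.* Flipping $\xi_i$ changes the law of the transcript by at most $3\gamma^2\,\mathbb E N_i$ in Kullback–Leibler divergence, where $N_i$ counts the tosses of coin $i$. The average over $i$ and $\xi$ is at most $\frac12$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac12$. The average testing error is thus at least $\frac14$. ∎

In both parts, we use that $\|D\alpha\|\le\|\alpha\|_1$ when the atoms lie in the unit ball.

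*1) Entries.* Divide the columns into $k$ known groups, each of size at least $n/(2k)$. The first $\lceil p/2\rceil$ rows of $X$ equal $p^{-1/2}$. In any other row $j$, the entries of group $l$ are independent, equal to $\pm p^{-1/2}$, with mean $\gamma\xi_{jl}\,p^{-1/2}$. There are $d=k\lfloor p/2\rfloor$ hidden signs.

Let $\bar X=\mathbb E[X\mid\xi]$. Its columns $\bar x$ have a common norm $\rho\ge\frac12$, which does not depend on $\xi$. The function $v\mapsto\frac12\|\bar x-v\|^2+\lambda\|v\|$ is $1$-strongly convex and is minimal at $\kappa\bar x$, where $\kappa=1-\lambda/\rho\ge\frac12$. Taking the $k$ normalized group means as atoms gives a pair $(D^\star,A^\star)$ that attains these minima, with product $M_\xi=\kappa\bar X$. Thus, with $y=\|DA-M_\xi\|_F$,
$$L_{\bar X}(D,A)-L_{\bar X}(D^\star,A^\star)\ge\tfrac12y^2 .$$
By (3), it follows that
$$L_X(D,A)-\min L_X\ge\tfrac12y^2-\sqrt{2k}\,\|X-\bar X\|\,y\ge\tfrac14y^2-2k\|X-\bar X\|^2 .$$
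With probability $0.99$, we have $k\|X-\bar X\|^2\le Ck(n+p)/p\le C\varepsilon n$ [23, Thm. 4.4.5]. The output therefore satisfies $y^2\le C\varepsilon n$ with probability at least $0.89$.

If $\xi$ and $\xi'$ differ in $H$ places, then $\|M_\xi-M_{\xi'}\|_F^2\ge\gamma^2nH/(2pk)$. Decoding to the nearest $M_{\xi'}$ thus has error rate at most $C\varepsilon/\gamma^2$ on this event. Choose $\gamma^2=C'\varepsilon$ so that this is $0.1$. The expected error rate is then at most $0.21$. By Lemma 4, more than $d/(6\gamma^2)\ge cpk/\varepsilon$ entries are needed.

*2) Columns.* Take a Hadamard matrix whose order is the largest power of two not exceeding $p$. It provides $2k$ orthogonal vectors $x_l^\pm$, for $1\le l\le k$, with entries in $\{0,\pm p^{-1/2}\}$ and a common norm $\rho>2^{-1/2}$. Let $x=x_l^\pm$ with probability $(1\pm\gamma\xi_l)/(2k)$. Each column is one toss of a uniformly chosen coin.

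Let $\Pi$ be the projector onto the range of $D$, and let $t_l^\pm=\|\Pi x_l^\pm\|^2/\rho^2$. These numbers lie in $[0,1]$ and sum to at most $k$. With $\Gamma=\frac12(\rho-\lambda)^2\ge\frac1{10}$,
$$\tfrac12\rho^2-f(D,x_l^\pm)\le\tfrac12\big(\|\Pi x_l^\pm\|-\lambda\big)_+^2\le\Gamma t_l^\pm .$$
Equality holds for the dictionary made of the $k$ more likely vectors, normalized. Writing $T=\sum_lt_l^{\xi_l}$, we obtain
$$\bar f(D)-\min\bar f\ge\Gamma\gamma\,(k-T)/k .$$

Estimate $\xi_l$ by the sign of $t_l^+-t_l^-$. The number of errors is at most
$$\sum_l\big(1-t_l^{\xi_l}+t_l^{-\xi_l}\big)\le2(k-T).$$
With $\gamma=200\varepsilon$, an excess risk of at most $\varepsilon$ gives an error rate of at most $0.1$. The expected error rate is then at most $0.2$. By Lemma 4, more than $k/(6\gamma^2)$ columns are needed. ∎

## References

[1] A. Mensch, J. Mairal, B. Thirion, G. Varoquaux, "Stochastic subsampling for factorizing huge matrices," *IEEE Trans. Signal Process.*, 2018; arXiv:1701.05363.

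[2] J. Mairal, F. Bach, J. Ponce, G. Sapiro, "Online learning for matrix factorization and sparse coding," *JMLR*, 2010.

[3] H. Lyu, "Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates," arXiv:2201.01652.

[4] D. Achlioptas, F. McSherry, "Fast computation of low-rank matrix approximations," *J. ACM*, 2007.

[5] A. Frieze, R. Kannan, S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM*, 2004.

[6] P. Indyk, A. Vakilian, T. Wagner, D. Woodruff, "Sample-optimal low-rank approximation of distance matrices," *COLT*, 2019.

[7] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," *STOC*, 2015.

[8] A. Chaudhry, E. Rebrova, "Learning nonnegative matrix factorizations from compressed data," arXiv:2409.04994.

[9] O. Klopp, Y. Lu, A. Tsybakov, H. Zhou, "Structured matrix estimation and completion," arXiv:1707.02090.

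[10] P. Bellec, G. Lecué, A. Tsybakov, "Towards the study of least squares estimators with convex penalty," arXiv:1701.09120.

[11] A. Elsener, S. van de Geer, "Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators," arXiv:1802.09733.

[12] W. S. Lee, P. Bartlett, R. Williamson, "The importance of convexity in learning with squared loss," *IEEE Trans. Inf. Theory*, 1998.

[13] A. Maurer, M. Pontil, "K-dimensional coding schemes in Hilbert spaces," *IEEE Trans. Inf. Theory*, 2010.

[14] S. Arora, R. Ge, R. Kannan, A. Moitra, "Computing a nonnegative matrix factorization – provably," *STOC*, 2012.

[15] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, 2018.

[16] K. Clarkson, D. Woodruff, "Low rank approximation and regression in input sparsity time," *STOC*, 2013.

[17] F. Chazal, D. Cohen-Steiner, M. Glisse, L. Guibas, S. Oudot, "Proximity of persistence modules and their diagrams," *SoCG*, 2009.

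[18] D. Cohen-Steiner, H. Edelsbrunner, D. Morozov, "Vines and vineyards by updating persistence in linear time," *SoCG*, 2006.

[19] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang, "On sketching quadratic forms," *ITCS*, 2016.

[20] A. Gonen, D. Rosenbaum, Y. Eldar, S. Shalev-Shwartz, "Subspace learning with partial information," *JMLR*, 2016.

[21] S. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, 2009.

[22] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[24] A. Bandeira, R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.
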